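# Semialgebraic test functions close the relaxation gap for coercive variational problems with oscillations and concentrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs on occupation measures, and the moment-sum-of-squares hierarchies built on them, compute the value of a relaxed optimal control problem. When the state constraint is singular or the cost is discontinuous, oscillations and concentrations can make this value smaller than the infimum over ordinary trajectories. We show that the gap disappears once semialgebraic test functions are allowed. The result covers the dynamics $\dot y=u$ in any dimension and every compact semialgebraic constraint on $(t,y)$. The Lagrangian is semialgebraic, coercive, of linear or superlinear growth, and piecewise continuous up to infinite velocities. No convexity, constraint qualification or normality is assumed. Consequently one redundant state, depending on the problem and on the accuracy, brings the semidefinite bounds arbitrarily close to the unrelaxed infimum. The proof rests on an extension theorem for Hamilton–Jacobi subsolutions on singular semialgebraic sets.

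## 1 Introduction

This paper is concerned with global lower bounds for optimal control problems whose minimizing sequences may oscillate or concentrate. Such bounds are usually computed for a relaxed problem, which can be cheaper than the problem that was posed.

Oscillations have this effect in the following problem, where the plane is identified with $\mathbb C$:

$$
\inf\int_0^1\big(4|u|^4-4\operatorname{Re}u^3-3|u|^2+4\big)\,dt\quad\text{s.t.}\quad \dot y=u,\quad y(0)=y(1)=0,\quad y(t)^3\in[0,1].\tag{1}
$$

The state lives on three segments meeting at the origin. The Lagrangian equals $1$ at the three outward unit velocities, and these average to zero. A Young measure can therefore rest at the origin at cost $1$. A trajectory must return along the segment by which it left, and the infimum is $3$.

Concentrations have the same effect in

$$
\inf\int_0^1\big(1+a(t,y)|u|\big)\,dt\quad\text{s.t.}\quad \dot y=u,\quad y(0)=0,\quad y(1)=2,\quad y(t)\in[0,2],\tag{2}
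$$

where $a=2$ if $(t-\frac12)(y-1)>0$ and $a=1$ otherwise. A jump at $t=\frac12$ gives total cost $3$. To imitate it, a trajectory would have to cross $[0,1]$ after that time and $[1,2]$ before it. The infimum is $4$.

Claeys, Henrion and Kružík [6] combined DiPerna–Majda measures [7] with the occupation measure approach of [20, 13]. They obtained a linear program (LP) which accounts for both effects and is solved by moment-sum-of-squares (moment-SOS) relaxations. They conjectured that it has the value of the relaxed problem, and observed in their Remark 1 that state constraints can separate the relaxed problem from the original one. The first issue is addressed in [19], for a scalar state in an interval. Characterizing the absence of the second gap is stated as an open problem in [9].

The available results give sufficient conditions, such as inward pointing conditions or stability under shrinking of the domain [1], and normality of minimizers [8, 15]. Gaps occur even for controllable systems with smooth constraints [2]. For discontinuous costs, a Hamilton–Jacobi theory on locally flat stratifications is developed in [3]. These works do not provide convergent, finitely checkable lower bounds for the original infimum when a gap is present.

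### Contribution

We obtain such bounds by enlarging the class of test functions. For $\dot y=u$, any compact semialgebraic constraint, and a coercive piecewise continuous semialgebraic cost (Assumption 1), the unrelaxed infimum equals the supremum of the bounds given by semialgebraic verification functions (Theorem 2). Adding one semialgebraic function as a redundant state makes the moment-SOS bounds as accurate as desired (Theorem 3). We give no bound on the complexity of this function, and we do not claim exactness for underactuated systems.

The main tool is Theorem 1, which produces semialgebraic subsolutions with arbitrarily small loss on any compact semialgebraic set. The closest result we know is due to Kurdyka and Orro [11], who approximate the geodesic distance of a subanalytic set by a subanalytic distance. For length, a nearly optimal curve needs to visit each piece of a suitable decomposition only once. For nonconvex or discontinuous costs it can pay to switch between strata arbitrarily often and on arbitrarily many scales. Controlling these switches is the core of the proof.

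### Organization of the paper

Section 2 states the problem and collects the tools. Section 3 proves the extension theorem, and Section 4 the duality theorem. Section 5 derives the semidefinite relaxations. Section 6 discusses other dynamics, and Section 7 returns to (1) and (2).

### Notations

A *curve* $\gamma$ is a Lipschitz map on a compact interval, and $|\gamma|$ is its length. The *inner distance* of a set is the infimum of the lengths of curves in it. The set is *quasiconvex* if this distance is at most a constant times the Euclidean one.

We write $T=[t_0,t_f]$ and $z=(t,y)$. For $Z\subset T\times\mathbb R^n$, the sets $Z_t$ and $Z_J$ consist of the points of $Z$ with time equal to $t$ and with time in $J$. The compactification of $\mathbb R^n$ by the sphere of directions is $\overline{\mathbb R}{}^n$. It is identified with the closed unit ball through $u\mapsto u/(1+|u|)$. Constants $C$ may change from line to line.

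## 2 Preliminaries

### 2.1 Problem statement

Let $Z\subset T\times\mathbb R^n$ be compact and semialgebraic, let $z_0\in Z_{t_0}$ and $z_f\in Z_{t_f}$, and let $p\ge1$. A *trajectory* is a $W^{1,p}$ function on a subinterval of $T$ whose graph lies in $Z$. We consider

$$
p^*=\inf\Big\{\int_T l(t,y,\dot y)\,dt:\ y\text{ is a trajectory from }z_0\text{ to }z_f\Big\},\tag{3}
$$

with $\inf\emptyset=+\infty$.

**Assumption 1.** The set $Z$ is partitioned into finitely many semialgebraic *regions*, of any dimensions. The function $l$ is semialgebraic. For each region $R$, the restriction of $l/(1+|u|^p)$ to $R\times\mathbb R^n$ extends to a continuous positive function on $\overline R\times\overline{\mathbb R}{}^n$.

This includes piecewise polynomial Lagrangians of degree $p$ in $u$ with $l\ge c|u|^p-C$ and $c>0$, after a constant is added. We fix $\delta>0$ such that $l\ge\delta(1+|u|^p)$ and $l\ge\delta|(1,u)|$.

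### 2.2 Semialgebraic sets

We use freely the Tarski–Seidenberg principle, semialgebraic choice, curve selection, Hardt triviality and the semialgebraic Sard theorem [5]. We also need five further results. In them, $X\subset\mathbb R^m$ is compact and semialgebraic. The partitions can be chosen compatible with finitely many given semialgebraic subsets.

**(F1) Normal embedding** [4]. If $X$ is connected, there is a semialgebraic homeomorphism from a quasiconvex compact semialgebraic set onto $X$ which is bi-Lipschitz for the inner distances. In particular, the inner distance induces the usual topology.

**(F2) Lipschitz stratification** [14, 17, 16]. There are closed semialgebraic sets $\emptyset\ne X^0\subset\dots\subset X^m=X$ such that $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional manifold. Its components are the *strata*. There is a constant $C$ with the following property. If $K$ is compact and $X^{j-1}\subset K\subset X^j$ with $j\ge1$, then every $L$-Lipschitz vector field on $K$ tangent to the strata extends to a $CL$-Lipschitz field on $X$ tangent to the strata.

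Take $K=X^{j-1}\cup\{a\}$ with $a\in X^j\setminus X^{j-1}$, and a vector $\xi$ tangent to the stratum at $a$. Extending further to $\mathbb R^m$, we obtain a field $W$ tangent to the strata with

$$
W(a)=\xi,\qquad \operatorname{Lip}W\le C|\xi|/\operatorname{dist}(a,X^{j-1}).\tag{4}
$$

The flow of a Lipschitz field tangent to the strata preserves each stratum.

**(F3) Regular cells** [12]. The set $X$ has a finite partition into *regular cells*, the frontier of each being a union of cells of lower dimension. A regular cell is a point or the image of a Lipschitz semialgebraic $C^2$ map $\sigma:\Omega\to\mathbb R^m$. Here $\Omega$ is a bounded quasiconvex open subset of a Euclidean space, $\sigma$ has a linear left inverse $\Pi$, and $|\nabla^2\sigma|\le C/\operatorname{dist}(\cdot,\partial\Omega)$.

**(F4) Short curves** [21, Chapter 4]. Intersect a member of a semialgebraic family with a ball of radius $r$. Each component of the intersection has inner diameter at most $Cr$, where $C$ depends only on the family.

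**(F5) Gradient inequality** [10]. Let $f>0$ be semialgebraic and $C^1$ on a bounded open set. There are $c>0$ and a rational $\nu\in(0,1)$ such that $|\nabla f|\ge cf^{1-\nu}$ wherever $f$ is small enough.

### 2.3 Test functions

For $\psi:Z\to\mathbb R$, let $\psi^+(z)$ be the upper limit of $\psi$ at $z$ from strictly later times. Let $\psi^-(z)$ be the lower limit from strictly earlier times. They equal $-\infty$ and $+\infty$, respectively, if there is no such approach.

**Definition 1.** A bounded semialgebraic function $\psi:Z\to\mathbb R$ is a *test function* if there are a finite set $E\subset T$, a number $\lambda>0$, and a finite partition of $Z$ into semialgebraic $C^1$ manifolds on which $\psi$ is $C^1$, such that:

1. over every compact interval disjoint from $E$, the function $\psi$ is continuous and its differential $d\psi$ along the manifolds is bounded;
2. $d\psi(z)(1,u)\le\lambda\,l(z,u)$ whenever $t\notin E$ and $(1,u)$ is tangent to the manifold through $z$;
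3. $\psi^+(z)\le\psi(z)\le\psi^-(z)$ whenever $t\in E$.

It is a *verification function* if $\lambda=1$.

Polynomials, and more generally Lipschitz semialgebraic functions, are test functions.

**Proposition 1.** Let $\psi$ be a test function and $z(t)=(t,y(t))$ a trajectory. Then $\dot z$ is tangent to the manifolds almost everywhere. The function $\psi(z(t))$ is locally absolutely continuous outside $E$, with derivative $d\psi(z)\dot z$, and $\psi(z(t))-\lambda\int^t l$ is nonincreasing. In particular, every verification function satisfies $\psi(z_f)-\psi(z_0)\le p^*$.

*Proof.* Over a compact interval disjoint from $E$, refine the partition into regular cells. By quasiconvexity, $\psi$ is Lipschitz on the closure of each cell. It is therefore Lipschitz for the inner distance, so $\psi\circ z$ is absolutely continuous there.

At almost every $t$, both $z$ and $\psi\circ z$ are differentiable, and $t$ is not isolated among the times spent in the manifold through $z(t)$. This gives tangency and the chain rule. Conditions 2 and 3 give monotonicity. $\square$

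## 3 Semialgebraic subsolutions

Let $X\subset\mathbb R^m$ be compact and semialgebraic. An *integrand* is a semialgebraic function $N:X\times\mathbb R^m\to\mathbb R$ such that $N(x,\cdot)$ is positively homogeneous of degree one and Lipschitz, with a constant independent of $x$. We require no sign, no convexity and no continuity in $x$. Put $N(\gamma)=\int N(\gamma,\gamma')$.

As in weak KAM theory, a function $v$ on $A\subset X$ is *dominated by* $N$ if

$$
v(b)-v(a)\le N(\gamma)
$$

for every curve $\gamma$ in $X$ from $a\in A$ to $b\in A$.

**Theorem 1.** Let $A\subset X$ be closed and semialgebraic, and let it meet every component of $X$. Let $v:A\to\mathbb R$ be semialgebraic and dominated by an integrand $N$. For every $\varepsilon>0$, the function $v$ extends to a semialgebraic function on $X$ dominated by $N+\varepsilon|\cdot|$.

If $N\ge0$, components missing $A$ are harmless, since the extension can be taken zero there.

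**Corollary 1.** Every function on $X$ dominated by $N$ is uniformly within $\varepsilon$ of a semialgebraic function dominated by $N+\varepsilon|\cdot|$.

*Proof.* Dominated functions are Lipschitz for the inner distance, with a constant given by the integrand. Apply Theorem 1 to a sufficiently fine finite net $A$ for this distance. $\square$

The next three subsections prove Theorem 1. It suffices to obtain a loss which is a fixed multiple of $\varepsilon$.

### 3.1 Reductions and a translation estimate

We may assume that $X$ is connected. We may also assume that it is quasiconvex. Indeed, the graph of the homeomorphism in (F1) is quasiconvex and projects linearly onto $X$. We pull $N$ back to this graph, which changes lengths by a bounded factor. After scaling, $\operatorname{diam}X\le1$.

The function $\bar v(x)=\inf\{v(a)+N(\gamma)\}$, where $\gamma$ runs from $a\in A$ to $x$, is finite and dominated by $N$. Hence it is Lipschitz.

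Sort the points $x$ according to the rounded values of $N(x,\cdot)$ on a fine finite net of the unit sphere. This gives a finite semialgebraic partition of $X$ and an integrand $N'$, independent of $x$ on each piece, with

$$
N+\varepsilon|\cdot|\le N'\le N+3\varepsilon|\cdot|.\tag{5}
$$

From now on we write $N$ for $N'$.

Let $\phi(a,b)$ be the infimum of $N(\gamma)$ over curves from $a$ to $b$. Such curves satisfy $N(\gamma)\ge\bar v(b)-\bar v(a)+\varepsilon|\gamma|$. Thus $|\phi(a,b)|\le C_0|a-b|$, and only curves with $|\gamma|\le C|a-b|$ matter. The function $\phi$ obeys the triangle inequality, so it is Lipschitz.

Choose a Lipschitz stratification compatible with the pieces. Then choose regular cells $S_1,\dots,S_M$ compatible with the strata and with $A$. Order the cells first by the dimension of their stratum, then by their own dimension. The sets $F_i=S_1\cup\dots\cup S_i$ are closed. Put $\rho_i=\operatorname{dist}(\cdot,F_i)$, with $F_0=\emptyset$ and $\rho_0=1$.

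For a cell $S_i=\sigma(\Omega)$, put

$$
r=\rho_{i-1}\circ\sigma,\qquad \phi[\theta,h]=\phi\big(\sigma(\theta),\sigma(\theta+h)\big).
$$

For a point we take $\Omega=\mathbb R^0$. The frontier of $S_i$ lies in $F_{i-1}$, so $r\le C\operatorname{dist}(\cdot,\partial\Omega)$. Hence, for some $c>0$, every ball $B_\theta=B(\theta,cr(\theta))$ lies in $\Omega$. On this ball $r$ is within a factor $2$ of $r(\theta)$, and $|\nabla^2\sigma|\le C/r(\theta)$.

**Lemma 1.** If $\theta'$, $\theta''$, $\theta'+h$ and $\theta''+h$ lie in $B_\theta$, then

$$
\big|\phi[\theta',h]-\phi[\theta'',h]\big|\le C\,|h|\,\frac{|\theta'-\theta''|}{r(\theta)}.
$$

The same holds for $\phi_\beta(a,b)=\phi(a,b)+\beta|a-b|$, for each fixed $\beta\ge0$.

*Proof.* Write $r=r(\theta)$, $a=\sigma(\theta')$ and $b=\sigma(\theta'+h)$, and let $\omega$ be a unit vector. If $S_i\subset X^j\setminus X^{j-1}$, then $X^{j-1}\subset F_{i-1}$. So (4) gives a field with $W(a)=\nabla\sigma(\theta')\omega$ and $\operatorname{Lip}W\le C/r$. Consequently

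$$
|W(b)-\nabla\sigma(\theta'+h)\omega|\le C|h|/r.
$$

The flow $\Phi_s$ of $W$ preserves the pieces, and $\operatorname{Lip}(\Phi_s-\mathrm{id})\le Cs/r$ for small $s>0$. Applying it to nearly optimal curves gives $\phi(\Phi_sa,\Phi_sb)\le\phi(a,b)+Cs|h|/r$. Since $\phi$ is Lipschitz,

$$
\phi[\theta'+s\omega,h]\le\phi[\theta',h]+Cs|h|/r+o(s).
$$

Integrate along the segment between $\theta'$ and $\theta''$, in both directions. The term $\beta|a-b|$ is handled by the bound on $\nabla^2\sigma$. $\square$

### 3.2 The least action is nearly semialgebraic

**Proposition 2.** For every $\eta>0$ there is a semialgebraic function $D$ on $X\times X$ such that

$$
\phi(a,b)\le D(a,b)\le\phi(a,b)+\eta|a-b|.
$$

The error is relative, so the statement concerns all scales at once. We shall cut a curve near a cell into hops, each of which uses a bounded range of scales.

**Lemma 2.** For $0<\eta<\frac12$ there is $\Lambda$ with the following property. Let $H:[0,\ell]\to[0,\infty)$ be $1$-Lipschitz and vanish at both ends. Up to measure $\eta\ell$, the set $\{H>0\}$ is covered by finitely many nonoverlapping closed intervals $I$ such that

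$$
H\le\eta|I|\ \text{ at both ends of }I,\qquad |I|\le\Lambda\min_IH.
$$

*Proof.* Let $K=1/\eta$, and let $q>4K^2$ be an integer. Each point with $H>0$ lies in two of the sets $\{K^{j-1}\le H<K^{j+1}\}$, $j\in\mathbb Z$. For some residue class modulo $q$, the union $B$ of the corresponding sets therefore has measure at most $2\ell/q$. Call the numbers $K^j$ in this class *thresholds*.

Let $J$ be a component of the set where $H$ is positive and is not a threshold. On $J$ we have $a<H<b$ for consecutive thresholds $a$ and $b=K^qa$. At each end, $H$ equals $a$ or $b$. There are four cases.

- If $|J|\ge Kb$, cut $J$ into intervals with lengths between $Kb$ and $2Kb$, and keep them.
- If $Ka\le|J|<Kb$ and $H=a$ at both ends, keep $J$.
- If $|J|<Ka$ and $H=a$ at both ends, then $J\subset B$. Discard it.
- If $|J|<Kb$ and $H=b$ at an end, then $|J\cap B|\ge\min(|J|,b/2)\ge|J|/(2K)$. Discard it.

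The intervals kept have the required properties with $\Lambda=2K^{q+1}$. The rest of $\{H>0\}$ has measure at most $2K|B|<\eta\ell$, so finitely many of them suffice. $\square$

*Proof of Proposition 2.* Call a semialgebraic function $D$ a *majorant* if $\phi(a,b)\le D(a,b)\le C_0|a-b|$. A semialgebraic upper bound for $\phi$ on a semialgebraic subset yields a majorant, by taking the minimum with $C_0|a-b|$. Minima of majorants are majorants. So are the *chains*

$$
D^{(k)}(a,b)=\inf\Big\{\sum_{j=1}^kD(x_{j-1},x_j):\ x_0=a,\ x_k=b\Big\}.
$$

We prove the following assertion by descending induction on $i$.

> $(P_i)$ For all $\eta,\Lambda>0$ there is a majorant $D$ such that $D(a,b)\le N(\gamma)+\eta|\gamma|$ for every curve $\gamma$ from $a$ to $b$ with $|\gamma|\le\Lambda\min_\gamma\rho_i$.

Assertion $(P_M)$ concerns only constant curves. Assertion $(P_0)$ implies the proposition, because only curves with $|\gamma|\le C|a-b|$ matter.

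Assume $(P_i)$ and write $S=S_i$. Below, $\eta$ is small and the constants $C$ do not depend on it. It suffices to prove $(P_{i-1})$ with error $C\eta$ and with $\Lambda=\eta^2/4$. Longer curves can then be cut into a bounded number of parts and treated by a chain.

*Step 1: hops.* First let $\gamma:[0,\ell]\to X$ have unit speed and endpoints $a=\sigma(\theta)$ and $b\in S$, with $\ell\le\eta^2r(\theta)$. Put $H=\rho_i\circ\gamma$. Since $H\le\ell<\rho_{i-1}\circ\gamma$, this distance is always attained on $S$.

Apply Lemma 2. For each interval $I$, let $a_I,b_I\in S$ be nearest points to the ends of $\gamma|_I$. With $D$ given by $(P_i)$ for the $\Lambda$ of that lemma,

$$
D^{(3)}(a_I,b_I)\le N(\gamma|_I)+C\eta|I|.
$$

Next consider $\{H=0\}$. Segments in the chart give

$$
\phi(x,x')\le N(x,x'-x)+C|x'-x|^2/r(\Pi x)\qquad\text{for }x\in S,\ x'\in\sigma(B_{\Pi x}).
$$

This defines a majorant $D_S$. Almost every $s\in\{H=0\}$ is a limit from the right of this set. It is also a Lebesgue point of $\gamma'$ and of $N(\gamma,\gamma')$. Hence there are arbitrarily short intervals $I=[s,s']$ whose ends are mapped to points $a_I,b_I\in S$ with

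$$
D_S(a_I,b_I)\le N(\gamma|_I)+\eta|I|.
$$

By Vitali's theorem, finitely many disjoint such intervals cover $\{H=0\}$ up to measure $\eta\ell$. They can be chosen to avoid the earlier intervals, whose union is a compact subset of $\{H>0\}$.

Put $D_1=\min(D^{(3)},D_S)$ and $h_I=\Pi b_I-\Pi a_I$. Summing over both families gives

$$
\sum_I|h_I|\le C\ell,\qquad \Big|\Pi b-\theta-\sum_Ih_I\Big|\le C\eta\ell,\qquad \sum_ID_1(a_I,b_I)\le N(\gamma)+C\eta\ell.\tag{6}
$$

The number of hops is not bounded.

*Step 2: a bounded number of hop types.* For $|h|\le\eta r(\theta)$, let

$$
G(\theta,h)=C_1\eta|h|+\inf\big\{D_1(\sigma(\theta'),\sigma(\theta'+h)):\ |\theta'-\theta|\le\eta r(\theta)\big\}.
$$

Then $|G(\theta,h)|\le C|h|$. By Lemma 1 we can choose $C_1$ so that

$$
\phi[\theta'',h]\le G(\theta,h)\qquad\text{whenever }|\theta''-\theta|\le\eta r(\theta).\tag{7}
$$

For $a=\sigma(\theta)$ and $b\in S$, define $D_2(a,b)$ as the infimum of

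$$
\sum_{j=1}^KG(\theta,h_j)+\sum_{j=1}^{m+2}\big(\lambda_jG(\theta,h'_j)+C_2|h'_j|\big)+C_2\Big|\Pi b-\theta-\sum_jh_j-\sum_j\lambda_jh'_j\Big|.
$$

The constraints are $\lambda_j\ge0$, $|h'_j|\le\eta r(\theta)$, and $\sum|h_j|+\sum\lambda_j|h'_j|\le\eta r(\theta)$. For a fixed integer $K$, this function is semialgebraic.

We claim that $D_2\ge\phi$ if $C_2$ is large, independently of $\eta$ and $K$. Start from $\theta$, make each step $h_j$ once, and make each step $h'_j$ exactly $\lfloor\lambda_j\rfloor$ times. Estimate (7) applies to every step. The terms containing $C_2$ pay for the rounding and for a last step to $b$. The triangle inequality proves the claim.

Return to (6). At most $K=\lceil C/\eta\rceil$ hops have $|h_I|\ge\eta\ell$. Use them as the $h_j$, padded with zeros. For the remaining hops, apply Carathéodory's theorem for cones to the vectors

$$
\big(h_I,\ |h_I|,\ G(\theta,h_I)\big).
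$$

Their sum is a nonnegative combination of at most $m+2$ of them. Use these as the $h'_j$, so that $\sum|h'_j|\le(m+2)\eta\ell$. The constraints hold, and $|\Pi a_I-\theta|\le\eta r(\theta)$, because $C\ell\le\eta r(\theta)$. Thus (6) yields

$$
D_2(a,b)\le N(\gamma)+C\eta\ell.
$$

*Step 3: arbitrary endpoints.* Let $\gamma$ have length $\ell\le\frac14\eta^2\min_\gamma\rho_{i-1}$. If $\rho_i>\eta\ell$ along $\gamma$, apply $(P_i)$ with $\Lambda=1/\eta$.

Otherwise, cut $\gamma$ at the first and last points where $\rho_i\le\eta\ell$. The two outer parts are covered by $(P_i)$. Join the ends of the middle part to $S$ by curves of length at most $C\eta\ell$, and apply Step 2. A chain of five steps now proves $(P_{i-1})$. $\square$

### 3.3 Extension cell by cell

We alternate McShane's extension formula with a smoothing along one cell. Tangential smoothing of subsolutions is also a basic device in [3].

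*Proof of Theorem 1.* Let $F=A\cup F_{i-1}$, and let $S=S_i$ be disjoint from $A$. Suppose that $w$ is semialgebraic on $F$ and

$$
w(b)-w(a)\le\phi_\beta(a,b)\qquad(a,b\in F).\tag{8}
$$

We show that, for any $\beta'>\beta$, it has a semialgebraic extension to $F\cup S$ satisfying (8) with $\beta'$. Starting with $w=v$ and $\beta=0$, at most $M$ such steps give an extension to $X$ satisfying (8) with $\varepsilon$. This proves the theorem.

*Step 1: the maximal extension.* Fix $\beta<\beta_1<\beta'$. Put $\rho=\operatorname{dist}(\cdot,F)$ and

$$
w^*(x)=\inf_{a\in F}\big(w(a)+\phi_{\beta_1}(a,x)\big).
$$

This function extends $w$ and satisfies (8) on $X$ with $\beta_1$. If $S$ is a point, we are done.

Let $a_0\in F$ be nearest to $x$. Then $w^*(x)\le w(a_0)+C\rho(x)$. On the other hand, (8) and the triangle inequality give

$$
w(a)+\phi_{\beta_1}(a,x)\ge w(a_0)-C\rho(x)+(\beta_1-\beta)|a-x|.
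$$

Only points with $|a-x|\le C\rho(x)$ therefore matter in the infimum.

Redefine $r=\rho\circ\sigma$. This is smaller than before, so Lemma 1 remains valid. Call a function on $\Omega$ *tame* if, for every $\eta>0$, it is within $\eta r$ of a semialgebraic function. By Proposition 2, the Lipschitz function $g=w^*\circ\sigma$ is tame.

*Step 2: smoothing.* Let $k$ be a smooth probability density supported in the unit ball. For small $\tau>0$, set

$$
g_1(\theta)=\int g(\theta+\tau r(\theta)\omega)\,k(\omega)\,d\omega,\qquad P(\theta)=\int\nabla g(\theta+\tau r(\theta)\omega)\,k(\omega)\,d\omega.
$$

From here on the constants do not depend on $\tau$. We have $|g_1-g|\le C\tau r$, and $|\nabla g_1-P|\le C\tau$ almost everywhere. Also $|\nabla P|\le C/(\tau r)$.

Integration by parts gives $\tau rP=-\int g(\theta+\tau r\omega)\nabla k(\omega)\,d\omega$. Riemann sums now show that $g_1$ and $rP$ are tame.

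Let $|h|\le cr(\theta)/4$ and $\theta_\omega=\theta+\tau r(\theta)\omega$. The point $\theta+h+\tau r(\theta+h)\omega$ is within $C\tau|h|$ of $\theta_\omega+h$. Lemma 1 therefore gives

$$
g_1(\theta+h)-g_1(\theta)\le\int\phi_{\beta_1}[\theta_\omega,h]\,k(\omega)\,d\omega+C\tau|h|\le\phi_{\beta_1}[\theta,h]+C\tau|h|.\tag{9}
$$

*Step 3: return to a semialgebraic function.* Choose a semialgebraic $Q$ with $|Q-P|\le\tau$. By Step 2 there is $C_3\ge1$ such that $\theta\mapsto g_1(\theta)-Q(\theta')\cdot\theta$ is $C_3\tau$-Lipschitz on the closed ball of center $\theta'$ and radius $\tau^2r(\theta')$.

Put $\eta=\tau^3/10$, and choose a semialgebraic $g_2$ with $|g_2-g_1|\le\eta r$. Define the semialgebraic function

$$
\tilde g(\theta)=\inf\big\{g_2(\theta')+Q(\theta')\cdot(\theta-\theta')+2C_3\tau|\theta-\theta'|:\ |\theta-\theta'|\le\tau^2r(\theta')\big\}.
$$

Let $\chi_{\theta'}(\theta)$ be the expression being minimized, minus $g_1(\theta)$. On its ball, $\chi_{\theta'}$ is $3C_3\tau$-Lipschitz, and

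$$
\chi_{\theta'}(\theta)\ge C_3\tau|\theta-\theta'|-\eta r(\theta'),\qquad\chi_\theta(\theta)\le\eta r(\theta).
$$

Hence $|\tilde g-g_1|\le2\eta r$, and only centers with $|\theta-\theta'|\le\frac13\tau^2r(\theta')$ matter. These centers remain admissible when $\theta$ moves by at most $\tau^2r(\theta)/4$. Consequently $\tilde g-g_1$ is locally $3C_3\tau$-Lipschitz. So (9) holds for $\tilde g$, with a larger $C$.

*Step 4: conclusion.* Put $w=\tilde g\circ\Pi$ on $S$. Then $|w-w^*|\le C\tau\rho$ on $F\cup S$. Fix a small constant $c'>0$.

If $|a-b|<c'\rho(a)$, both points lie in $S$ and (9) applies. Otherwise $\rho(a)+\rho(b)\le C|a-b|$, and we compare $w$ with $w^*$. In both cases

$$
w(b)-w(a)\le\phi_{\beta_1}(a,b)+C\tau|a-b|.
$$

Choose $\tau$ with $C\tau\le\beta'-\beta_1$. $\square$

### 3.4 One-parameter families

Jumps take place in time slices, which may degenerate at some instants. We need a version of Theorem 1 that survives this degeneration.

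**Lemma 3.** Let $Z\subset[0,1]\times\mathbb R^n$ be compact and semialgebraic, and let $N\ge0$ be an integrand on $Z$. Let $a_i(t)\in Z_t$, $1\le i\le q$, be semialgebraic in $t$ for small $t>0$. Suppose that numbers $b_i$ satisfy $b_j-b_i\le N(\gamma)$ for all such $t$ and all curves in $Z_t$ from $a_i(t)$ to $a_j(t)$.

For every $\varepsilon>0$ there are $t_1>0$ and a semialgebraic function $w$ on $Z_{(0,t_1]}$ such that:

- $w(a_i(t))=b_i$;
- on each slice, $w$ is dominated by $N+\varepsilon|\cdot|$;
- over each compact subinterval, $w$ is Lipschitz for the inner distance.

*Proof.* Put $\Theta(t,y)=(t,t^2y)$, $X=\Theta(Z)$ and $\hat a_i=\Theta\circ a_i$. Define $\hat N(\Theta z,(\tau,\xi))=N(z,(0,\xi))$ for $t>0$, and $\hat N=0$ at the origin. As in (5), choose an integrand $N'$, independent of the point on each piece of a partition, with $\hat N\le N'\le\hat N+\varepsilon|\cdot|$. Take a Lipschitz stratification of $X$ compatible with the pieces, the origin and the arcs $\hat a_i$.

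We claim that, for small $t_1$, the function $\hat a_i(t)\mapsto t^2b_i$, extended by zero at the origin, is dominated by $N'+\varepsilon|\cdot|$ in $X_{[0,t_1]}$. Let $\gamma$ join $\hat a_i(t)$ to $\hat a_j(t')$, and put $b=\max|b_i|$. If $|\gamma|\ge Rt^2$, then

$$
t'^2b_j-t^2b_i\le b\,(2/R+2t_1)\,|\gamma|.
$$

This suffices once $R$ is large and $t_1$ is small. Fix such an $R$.

Suppose now that $|\gamma|<Rt^2$. The point $\hat a_1(t)$ lies on a one-dimensional stratum, at distance at least $t$ from $X^0$. Since $a_1$ is bounded and semialgebraic, $\hat a_1'(t)=(1,O(t))$. By (4), this vector extends to a field $W$ with $\operatorname{Lip}W=O(1/t)$.

The curve $\gamma$ stays within $O(t^2)$ of $\hat a_1(t)$, and there $W=(1,0)+O(t)$. Let $\pi$ be the projection onto the slice of time $t$ along the flow lines of $W$. It uses flow times $O(t^2)$. It therefore differs from the orthogonal projection by an $O(t)$-Lipschitz map.

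The map $\pi$ preserves strata, so $\pi\gamma$ joins $\hat a_i(t)$ to $\hat a_j(t)$ in $X_t$. Hence

$$
t^2(b_j-b_i)\le N'(\pi\gamma)\le N'(\gamma)+O(t)|\gamma|.
$$

Since $|t'^2-t^2|=O(t)|\gamma|$, the claim follows.

Theorem 1 gives a semialgebraic extension $\hat w$ dominated by $\hat N+3\varepsilon|\cdot|$. The function $w=t^{-2}\,\hat w\circ\Theta$ has the required properties, with $3\varepsilon$ in place of $\varepsilon$. $\square$

## 4 Duality without gap

**Theorem 2.** For every compact semialgebraic $Z$ and every Lagrangian satisfying Assumption 1,

$$
p^*=\sup\big\{\psi(z_f)-\psi(z_0):\ \psi\text{ is a verification function}\big\},
$$

including when $p^*=+\infty$. If $p>1$, it suffices to use continuous functions with $E=\emptyset$.

Proposition 1 gives one inequality. We prove the other.

### 4.1 Penalized dynamics

For $k\ge\delta$, define the integrand

$$
N_k(z,\zeta)=\inf\big\{\tau\,l(z,u)+k|\zeta-\tau(1,u)|:\ \tau>0,\ u\in\mathbb R^n\big\}.\tag{10}
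$$

It is $k$-Lipschitz in $\zeta$, nondecreasing in $k$, and continuous over each region. Moreover,

$$
\delta|\zeta|\le N_k(z,\zeta)\le k|\zeta|,\qquad N_k(z,(1,u))\le l(z,u).
$$

By the lower bound, the loss in Theorem 1 can be written as a factor $1+\varepsilon$. A semialgebraic function dominated by $\lambda N_k$ satisfies conditions 1 and 2 of Definition 1 with $E=\emptyset$. To see this, partition the regions into manifolds on which the function is $C^1$, and differentiate along curves in them.

Fix a Lipschitz stratification of $Z$ compatible with the regions. The *critical times* are $t_0$, $t_f$ and the critical values of $t$ on the strata. There are finitely many. A *regular interval* is an interval $[\alpha,\beta]\subset T$ with $\alpha<\beta$ which contains none of them.

**Lemma 4.** Let $[\alpha,\beta]$ be regular. Along a sequence $k\to\infty$, let $\gamma_k$ be curves in $Z$ from $Z_\alpha$ to $Z_\beta$ with $N_k(\gamma_k)$ bounded. Then, for large $k$, there is a trajectory with the same endpoints as $\gamma_k$ and cost at most $N_k(\gamma_k)+o(1)$.

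*Proof.* Over a slightly larger regular interval, (4) provides at each point a field tangent to the strata with positive time component. A partition of unity and a normalization give a bounded Lipschitz field, tangent to the strata, whose time component is $1$ over that interval. Let $\Phi$ be its flow.

Parametrize $\gamma=\gamma_k=(t,y)$ by arc length. Its length is bounded. Semialgebraic choice in (10) gives measurable functions $\tau>0$, $u$ and $e$ with

$$
\gamma'=\tau(1,u)+e,\qquad\int\big(\tau\,l(\gamma,u)+k|e|\big)\le N_k(\gamma)+o(1).\tag{11}
$$

Thus $\int|e|=O(1/k)$ and $\int\tau(1+|u|^p)=O(1)$. In particular, $t$ stays within $O(1/k)$ of $[\alpha,\beta]$.

Put $\kappa=k^{-1/2}$ and $B=\{|e|>\kappa\tau(1+|u|)\}$. Define $\tilde\tau=\tau$ outside $B$, and $\tilde\tau=\tau(1+|u|)+|e|$ on $B$. Then $\int_B\tilde\tau=O(\kappa)$.

Let $\tilde t(s)=\alpha+c\int_0^s\tilde\tau$, with $c$ chosen so that $\tilde t$ ends at $\beta$. We have $c=1+O(\kappa)$ and $\tilde t-t=O(\kappa)$. The absolutely continuous path

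$$
\tilde\gamma=(\tilde t,\tilde y)=\Phi_{\tilde t-t}(\gamma)
$$

has the endpoints of $\gamma$. At each parameter it lies in the same region as $\gamma$, and

$$
|\tilde\gamma'-\gamma'|\le C\big(\kappa|\gamma'|+|\tilde t'-t'|\big).
$$

Since $\tilde t'>0$ almost everywhere, it is the graph of an absolutely continuous function with velocity $\tilde u=\tilde y'/\tilde t'$.

On $B$ this velocity is bounded, so $B$ contributes $O(\kappa)$ to the cost. Outside $B$ we have $|\tilde u-u|\le C\kappa(1+|u|)$. There Assumption 1 gives, uniformly,

$$
l(\tilde\gamma,\tilde u)\le l(\gamma,u)+o(1)(1+|u|^p).
$$

Integrate and use (11). $\square$

### 4.2 Superlinear growth

*Proof of Theorem 2 for $p>1$.* Let $0<M<p^*$. We claim that, for some $k$, every curve from $z_0$ to $z_f$ has $N_k(\gamma)\ge M$.

Suppose instead that $N_k(\gamma_k)<M$ for all large integers $k$, and use (11). The path $z_0+\int\tau(1,u)$ stays within $O(1/k)$ of $\gamma_k$. It is the graph of a function bounded in $W^{1,p}$, on an interval whose right end tends to $t_f$. Since $p>1$, a subsequence converges uniformly to a trajectory $\bar y$ from $z_0$ to $z_f$.

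Choose finitely many disjoint regular intervals outside which $\bar y$ costs at most $\varepsilon$. For each of them, say $[\alpha,\beta]$, take the part of $\gamma_k$ on which $t_0+\int\tau\in[\alpha,\beta]$. By (F1), its ends can be joined to $(\alpha,\bar y(\alpha))$ and $(\beta,\bar y(\beta))$ by curves of length at most $\ell_k\to0$.

Put $k'=\min(k,\ell_k^{-1/2})$, which tends to infinity. The joining curves have $N_{k'}$-cost $o(1)$, and $N_{k'}\le N_k$. Apply Lemma 4 with $k'$ on each interval, and use $\bar y$ elsewhere. This gives $p^*\le M+\varepsilon$, a contradiction for small $\varepsilon$.

By the claim, the function equal to $0$ at $z_0$ and $M$ at $z_f$ is dominated by $N_k$. Theorem 1 extends it to a semialgebraic function dominated by $(1+\varepsilon)N_k$. Dividing by $1+\varepsilon$ gives a verification function with value $M/(1+\varepsilon)$. $\square$

### 4.3 Linear growth

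For $p=1$, penalization can create false jumps at critical times, as in (2). We treat the two sides of each critical time separately.

*Proof of Theorem 2 for $p=1$.* Fix $0<M<p^*$ and $0<\varepsilon<1$. Let $v(z)$ be the minimum of $M$ and the infimum of the costs of trajectories from $z_0$ to $z$. Then $0\le v\le M$, $v(z_0)=0$ and $v(z_f)=M$. Along a trajectory, $v$ increases by at most the cost.

The function $(\tau,\xi)\mapsto\tau l(z,\xi/\tau)$ extends continuously to $\tau=0$. On the unit half-sphere it is uniformly continuous, uniformly in $z$. Its inf-convolutions $N_k$ therefore converge to it uniformly there. Choose $k_0$ such that

$$
N_k\le N:=(1+\varepsilon)N_{k_0}\qquad\text{on }\{\tau\ge0\}\text{, for all }k.
$$

Lemma 4, applied to a constant sequence, gives

$$
v(b)-v(a)\le N(\gamma)\tag{12}
$$

for every curve from $a$ to $b$ along which time is nondecreasing and ranges over a regular interval.

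*Step 1: slices near a critical time.* Work on one side of a critical time $t_*$. If the nearby slices are empty, there is nothing to do.

Cover the state space by small balls, and apply Hardt triviality and (F4). We obtain semialgebraic arcs $a_1(t),\dots,a_q(t)\in Z_t$ such that every point of $Z_t$ is joined in $Z_t$ to some $a_i(t)$ by a curve of length at most $\varepsilon/(4k_0)$.

Near $t_*$, each arc has finite length. Since $p=1$, it is a trajectory of finite cost. Along it, $v$ minus the accumulated cost is bounded and monotone. Hence $v(a_i(t))$ has a limit $b_i$ as $t\to t_*$.

Apply (12) to curves in $Z_t$, preceded or followed by a short part of one of the arcs. For $t$ close enough to $t_*$, this gives two estimates:

- $|v(z)-b_i|\le\varepsilon$ if $z$ is joined to $a_i(t)$ as above;
- $b_j-b_i\le N(\gamma)+\varepsilon/q$ for every curve in $Z_t$ from $a_i(t)$ to $a_j(t)$.

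Let $d_{ij}\in[0,\infty]$ be the infimum of $N(\gamma)$ in the second estimate, over all these $t$. Let $b'_j$ be the minimum of $b_{i_0}+d_{i_0i_1}+\dots+d_{i_{s-1}i_s}$ over all $s\ge0$ and all sequences ending at $i_s=j$. Sequences without repetitions suffice. Hence

$$
b_j-\varepsilon\le b'_j\le b_j,\qquad b'_j-b'_i\le d_{ij}.
$$

Apply Lemma 3, after a translation and possibly a reflection of time. We obtain a semialgebraic $w$ with $w(a_i(t))=b'_i$, dominated by $(1+2\varepsilon)N_{k_0}$ on each slice. In particular, $|w-v|\le3\varepsilon$.

*Step 2: the time derivative.* Partition the graph of $w$ into regular cells. Choose them to project onto manifolds, each inside a region, on which $w$ is $C^1$. Apply (F5) to $|t-t_*|$ in their charts. For $t$ near $t_*$, each manifold then has at every point a tangent vector $(1,u_0)$ with

$$
1+|u_0|+|dw(1,u_0)|\le C|t-t_*|^{\nu-1}.
$$

If $(1,u)$ is also tangent, then $(0,u-u_0)$ is the velocity of a curve lying in both the manifold and the slice. Since $N_{k_0}$ is Lipschitz,

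$$
dw(1,u)\le(1+2\varepsilon)N_{k_0}(z,(0,u-u_0))+dw(1,u_0)\le(1+2\varepsilon)\,l(z,u)+C'|t-t_*|^{\nu-1}.
$$

Subtract $(C'/\nu)\operatorname{sign}(t-t_*)|t-t_*|^\nu$ from $w$. The result satisfies conditions 1 and 2 of Definition 1 with $\lambda=1+2\varepsilon$. On a smaller one-sided neighborhood of $t_*$, it is within $4\varepsilon$ of $v$.

*Step 3: the remaining intervals.* What remains between these neighborhoods are regular intervals $J=[\alpha,\beta]$. On $Z_J$, let $v_k(z)$ be the minimum of $M$ and $\inf\{v(a)+N_k(\gamma)\}$. The infimum is over curves in $Z_J$ from a point $a\in Z_\alpha$ to $z$.

This function is dominated by $N_k$, and $v_k\le v$ on $Z_\alpha$. By Lemma 4, $v_k\ge v-\varepsilon$ on $Z_\beta$ for large $k$. Corollary 1 gives a semialgebraic $w$ dominated by $(1+2\varepsilon)N_k$, with $w\le v+\varepsilon$ on $Z_\alpha$ and $w\ge v-2\varepsilon$ on $Z_\beta$.

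*Step 4: gluing.* We now have times $t_0=s_0<\dots<s_Q=t_f$ and a function $w_j$ over each interval $(s_{j-1},s_j)$. There are three intervals between consecutive critical times, so $Q$ does not depend on $\varepsilon$. For $z\in Z_{s_j}$,

$$
w_j^-(z)\ge v(z)-4\varepsilon\quad(j\ge1),\qquad w_{j+1}^+(z)\le v(z)+4\varepsilon\quad(j<Q).\tag{13}
$$

At noncritical times this follows from continuity. At a critical time, curve selection shows that each finite limit in (13) is attained along a semialgebraic arc ending at $z$. That arc is a trajectory of finite cost. Its cost near $z$ tends to zero, so Step 2 gives (13).

Put $\tilde\psi=w_j-8j\varepsilon$ over the $j$-th interval. By (13), the number $v(z)-(8j+4)\varepsilon$ lies between $\tilde\psi^+(z)$ and $\tilde\psi^-(z)$ for $z\in Z_{s_j}$. Assign this value at $z_0$ and at $z_f$. At the other points of these slices, assign $\max\{\tilde\psi^+(z),-(8Q+4)\varepsilon\}$. This is semialgebraic and lies in the same range.

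Then $\psi=\tilde\psi/(1+2\varepsilon)$ is a verification function, and

$$
\psi(z_f)-\psi(z_0)=\frac{M-8Q\varepsilon}{1+2\varepsilon}.
$$

Let $\varepsilon\to0$ and then $M\to p^*$. $\square$

## 5 Semidefinite relaxations

### 5.1 Lifted measure LP

Fix a test function $\psi$ and adjoin its value as a redundant state. Write $x=(z,s)$, $x_0=(z_0,\psi(z_0))$ and $x_f=(z_f,\psi(z_f))$. Let $G_\psi$ be the closure of the set of triples $(x,\zeta,c)$ with $|(\zeta,c)|=1$ which are of one of two kinds:

- $x=(z,\psi(z))$ with $t\notin E$, and $(\zeta,c)$ is a positive multiple of $(1,u,d\psi(z)(1,u),l(z,u))$ for a tangent vector $(1,u)$;
- $x\in Z_E\times[\inf\psi,\sup\psi]$, $\zeta=(0,0,-1)$ and $c=0$.

The second kind treats the downward jumps of $\psi$ as concentrations. The set $G_\psi$ is compact and semialgebraic. The counterpart of the LP of [6] is

$$
p_W(\psi)=\inf\big\{\langle c,\mu\rangle:\ \mu\in\mathcal M^+(G_\psi),\ \langle\nabla v\cdot\zeta,\mu\rangle=v(x_f)-v(x_0)\ \ \forall v\in\mathbb R[x]\big\},
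$$

where $\mathcal M^+$ denotes finite nonnegative measures. All its integrands are polynomial.

### 5.2 SOS hierarchy

By the finiteness theorem [5], $G_\psi$ is a finite union of basic closed sets $\{g_{j1}\ge0,\dots,g_{jn_j}\ge0\}$. Include a ball constraint in each description, and put $g_{j0}=1$. The SOS program of order $d$ is

$$
p_d(\psi)=\sup\Big\{v(x_f)-v(x_0):\ c-\nabla v\cdot\zeta=\sum_ig_{ji}s_{ji}\ \text{ for every }j\Big\}.
$$

Here the $s_{ji}$ are sums of squares, and $v$ and the products $g_{ji}s_{ji}$ have degree at most $2d$. This is a semidefinite program.

**Theorem 3.** Let Assumption 1 hold.

1. For every test function $\psi$ and every $d$, we have $p_d(\psi)\le p_W(\psi)\le p^*$.
2. For every $M<p^*$, there are $\psi$ and $d$ with $p_d(\psi)>M$.
3. If the data are defined over $\mathbb Q$, an algorithm lists test functions $\psi_1,\psi_2,\dots$ such that $\max_{i\le d}p_d(\psi_i)$ is nondecreasing and tends to $p^*$.

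*Proof.* The first inequality in 1 is weak duality. By Proposition 1, along a trajectory $\psi$ has bounded variation, and its singular part consists of finitely many downward jumps. Fill these jumps by segments. Parametrize the resulting curve, together with its accumulated cost, by arc length. Its occupation measure is feasible and has the cost of the trajectory. This proves 1.

For 2, Theorem 2 gives a verification function $\psi$ and $0<\varepsilon<1$ with $(1-\varepsilon)(\psi(z_f)-\psi(z_0))>M$. Write $\zeta=(\zeta_z,\zeta_s)$. On $G_\psi$ we have $\zeta_s\le c$ and $\delta|\zeta_z|\le c$.

Take $v=(1-\varepsilon)s$. If $c>0$, then $c-\nabla v\cdot\zeta\ge\varepsilon c>0$. If $c=0$, then $\zeta=(0,0,-1)$ and the expression is again positive. Putinar's theorem [18] states that a polynomial positive on a basic closed set with a ball constraint has a representation of the required form. So $v$ is feasible for some $d$.

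For 3, fix the format of the formulas describing $\psi$, its partition and $E$. Being a verification function whose value exceeds a given rational number is a first-order condition on their coefficients. By the Tarski–Seidenberg principle it is decidable, and it has a real algebraic solution whenever it has a real one. List all verification functions with real algebraic coefficients, and apply the proof of 2. $\square$

## 6 Extensions

Theorems 2 and 3 cover fully actuated dynamics $\dot y=f_0(z)+B(z)u$, provided that $f_0$, $B$ and $B^{-1}$ are semialgebraic and extend continuously to the closure of each region. Taking the velocity as the control preserves Assumption 1.

For general semialgebraic dynamics $\dot y=f(z,u)$ and semialgebraic $l\ge\delta|(1,f)|$, replace $(1,u)$ by $(1,f(z,u))$ in (10). Let $p_\infty$ be the limit, as $k\to\infty$, of the least $N_k$-cost from $z_0$ to $z_f$. This value keeps the state constraint exact and allows vanishing $L^1$ errors in the space-time dynamics. As at the end of Section 4.2, Theorem 1 certifies every number below $p_\infty$ by a continuous semialgebraic function whose increments along trajectories are at most the cost. In this generality $p_\infty$ can be smaller than the original infimum.

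Coercivity is used to absorb the loss in Theorem 1. Noncoercive problems, such as Weierstrass' example in [6], are not covered.

## 7 Examples

### 7.1 Oscillations at a junction

In problem (1), let $e_1,e_2,e_3$ be the cube roots of unity. The measure

$$
dt\otimes\delta_0(dy)\otimes\tfrac13\textstyle\sum_i\delta_{e_i}(du)
$$

satisfies the weak dynamics for every $C^1$ test function and has cost $1$. Each pair $(0,e_i)$ is a limit of tangent vectors, so closed tangency constraints cannot exclude this measure.

On a segment, write $u=ae_i$. Then $a=\frac{d}{dt}|y|$, and

$$
l=3-2a+(a-1)^2(2a+1)^2.
$$

On the stratum $y=0$ the only tangent velocity is $u=0$, where $l=4$. Hence $3t-2|y|$ is a verification function, and $p^*\ge3$. Moving outward with speed $1$ until $t=\frac13$ and returning with speed $\frac12$ costs $3$. Thus the redundant state $|y|$ makes the LP exact.

### 7.2 A false jump

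In problem (2), put $\psi(t,y)=t+\int_0^ya(t,s)\,ds$ for $t\ne\frac12$, and take the limit from the left at $t=\frac12$. Across that time, $\psi$ jumps downward by $\min(y,2-y)$. It is a verification function with value $4$. This value is attained by any monotone trajectory which reaches $2$ before time $\frac12$.

Now let $\psi$ be any continuous verification function. Approaching the slice $t=\frac12$ from the right shows that $\psi(\frac12,1)-\psi(\frac12,0)\le1$. Approaching it from the left shows that $\psi(\frac12,2)-\psi(\frac12,1)\le1$. Resting before and after adds at most $1$, so its value is at most $3$. The discontinuities allowed in Definition 1 are therefore necessary when $p=1$.
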